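# Are You Sure? The Budget That One Self-correcting Worker Needs to Beat a Reference

Claude

*Autonomous unpublished manuscript*

## Abstract

Human labels are often collected for questions that a machine already answers well. Shah and Zhou proposed letting a worker revise her answer when it conflicts with such a reference. We determine what revisions are worth when effort is costly and the payment is capped. We consider one rational worker and one binary question. The worker can privately buy noisy looks at the question, which are independent of each other and of the reference given the truth.

For a reference that is wrong with probability $\varepsilon\le 1/4$, we find the smallest cap that yields error $\Delta\le\varepsilon/4$ with $k$ rounds of feedback, over all mechanisms and up to constant factors. For $\Delta=\varepsilon/4$, it has order $1/\varepsilon$ without feedback, $\varepsilon^{-1/2}$ with the Shah–Zhou interface, $\varepsilon^{-1/(2k+1)}$ with the best mechanism for a fixed $k$, and $\log(1/\varepsilon)$ with unlimited rounds. For any finite-valued reference, such as a confidence score, the smallest cap that improves its error to $\Delta\le1/8$ with unlimited rounds is $1+(1-\mathrm{AUC})/\Delta$, up to a polylogarithmic factor in $1/\Delta$. Our two main mechanisms need no gold standard questions, provided in the second case that $\mathrm{AUC}\ge 7/8$.

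## 1. Introduction

The better a learning system becomes, the harder it is to obtain labels that can correct it. Suppose that a model is right on 999 questions out of 1000, and that a worker is hired to find its mistakes. If she sees the model's answer, she has little reason to check it. If she does not see it, she stops working once she is fairly sure. When she then disagrees with the model, the mistake is probably hers. In both cases the platform pays for a label that it cannot use.

Shah & Zhou (2016) proposed a third design, self-correction. The worker answers first, and she may revise her answer if it conflicts with a reference. They studied which payments make both answers truthful. Their underlying hypothesis was that self-correction buys better labels for the same money. They supported it by simulations in which the second stage is assumed to raise accuracy, and their theory leaves out the cost of effort.

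With costly effort the hypothesis is far from obvious. A second chance is a reason to be careless the first time, and a mismatch with a good reference is a reason to copy it. This paper asks how much accuracy feedback can buy from such a worker, and which feedback buys the most.

**Contributions of the paper** We study one rational worker, one binary question, and conditionally independent errors. As in Shah & Zhou (2016), the budget is the largest payment that the mechanism can make.

First, we find the optimal trade-off among budget, error and rounds of feedback, up to constant factors, for a binary reference with error $\varepsilon\le1/4$ and any target $\Delta\le\varepsilon/4$. The case $\Delta=\varepsilon/4$ reads as follows.

| Interface | Smallest budget |
|---|---|
| Reference shown at the start | $\Omega(1/\varepsilon)$ |
| No feedback | $\Theta(1/\varepsilon)$ |
| Shah–Zhou self-correction | $\Theta(\varepsilon^{-1/2})$ |
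| Best mechanism with $k$ rounds, $k$ fixed | $\Theta(\varepsilon^{-1/(2k+1)})$ |
| Best mechanism with unlimited rounds | $\Theta(\log(1/\varepsilon))$ |

Thus the hypothesis holds in this model, and repeated self-correction reduces the budget exponentially.

Second, we identify what makes an arbitrary finite-valued reference valuable when rounds are unlimited. Up to a polylogarithmic factor, the budget needed to improve on it depends only on the target error and the area under its ROC curve (AUC).

Third, we remove the gold standard from both mechanisms, assuming $\mathrm{AUC}\ge7/8$ in the second. The worker is scored only against the reference, and the resulting label is more accurate than that reference. Our lower bounds hold even when the payment can use the true answer.

**Related literature** Bastani & Cachon (2025) show that the pay needed to keep a human reviewer vigilant rises sharply as an AI becomes reliable. The closest remedy is due to Yin et al. (2026). They add sentinel tasks and sustain a given probability of correcting an AI error with payments that do not diverge. The forced errors of Teutsch & Reitwießner (2019) have a similar purpose, and our false alerts belong to the same family of ideas. In Yin et al., effort maps directly to a probability of correcting an error. Our worker chooses how much noisy evidence to gather, and she may also "correct" a right answer. Theorem 2 shows that no bounded budget then suffices for a fourfold improvement as $\varepsilon\to0$.

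Neyman et al. (2021) and Li et al. (2022) design scoring rules that encourage effort. Li & Libgober (2023) study bounded dynamic contracts for a forecaster who can shirk and fabricate evidence, a deviation that our lower bounds also use. In those models the designer has no private reference to release. Releasing information to prolong effort appears in Ely & Szydlowski (2020).

We borrow the sampling model from Wald (1947), the idea of filtering cases to keep a problem balanced from boosting (Schapire, 1990; Freund, 1995), and unbiased surrogate scores from Natarajan et al. (2013) and Liu et al. (2020).

## 2. Problem formulation

### 2.1. The task interface

The true answer $Y$ is uniform on $\{A,B\}$. The platform privately holds a *reference* $R$, a finite-valued random variable. We call $R$ an *$\varepsilon$-reference* if $R\in\{A,B\}$ and $\Pr(R\ne Y\mid Y)=\varepsilon$.

A mechanism with $k$ rounds of feedback has stages $0,1,\dots,k$.

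- In each stage, the worker works and then sends a report from a finite set.
- Between consecutive stages, the platform sends a message from a finite set. It can end the task early by announcing that later reports will be ignored.
- At the end, the platform outputs a label $\hat Y$ and pays an amount in $[0,\mu]$.

The messages and the label may depend on $R$, the earlier reports and private randomness. The payment may also depend on $Y$, as it would on a gold standard question. If it does not, the mechanism is *gold-free*. We call $\mu$ the *budget*.

### 2.2. Beliefs and effort of the worker

In every stage, the worker may take any number of *looks* at the question, deciding adaptively when to stop. Each look costs one unit of money. Given $Y=y$, the looks are independent of each other and of $R$, with law $\nu_y$. The laws $\nu_A\ne\nu_B$ have full support on a common finite set. For example, each look may show the right answer except for a slip of fixed probability.

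The platform sees neither the looks nor their number. The mechanism and all the distributions are common knowledge.

A *best response* maximizes the expected payment minus the expected number of looks. One exists, because pure strategies form a compact set on which this payoff is upper semicontinuous. The worker is free to guess, to lie, and to answer wrongly in order to obtain feedback.

### 2.3. Requirements

The *error* is $\Pr(\hat Y\ne Y)$. Let $\mu_k(\Delta)$ be the infimum of the budgets of mechanisms with $k$ rounds of feedback that have a best response with error at most $\Delta$. Let $\mu_\infty(\Delta)=\inf_k\mu_k(\Delta)$. The mechanisms that we construct meet their error guarantees under *every* best response.

The letters $c,C$ denote positive constants that depend only on $(\nu_A,\nu_B)$ and may change from line to line. The symbol $\asymp$ means equality up to such constants. Logarithms are natural unless marked otherwise.

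## 3. One Stage: The Reference Barely Helps

**Proposition 1.** *Consider an $\varepsilon$-reference with $\varepsilon\le1/4$, and let $0<\Delta\le\varepsilon/4$. If the worker receives no feedback, or is shown $R$ before she can look, then error $\Delta$ requires $\mu\ge c/\Delta$. A budget of $C/\Delta$ suffices with a gold standard and no reference at all.*

The reason is that a worker stops looking when her chance of being wrong falls below $1/\mu$. To make her continue, the platform has to restore her doubt.

## 4. More Stages: Putting Doubt to Work

### 4.1. One truthful alert

In the *Shah–Zhou interface*, the worker answers and learns whether she matched $R$. On a mismatch, she retains her answer or copies $R$. We allow any rule for the payment and the label.

**Theorem 1.** *For an $\varepsilon$-reference with $\varepsilon\le1/4$ and $0<\Delta\le\varepsilon/4$, the smallest budget that achieves error $\Delta$ with the Shah–Zhou interface is of order*
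$$\frac{\varepsilon}{\Delta}+\frac1{\sqrt\Delta}.$$

This beats one stage by a factor of order $\min\{1/\varepsilon,1/\sqrt\Delta\}$. However, a truthful alert from a very good reference is too convincing. The worker passes from being sure of her own answer to being sure of the reference, and she does not look again.

### 4.2. False alerts and the optimal trade-off

The remedy is to weaken the alert by sometimes challenging a worker who matched. This rule is public, so the worker is not deceived. The evidence in the reference can now be released in small portions, each just enough to make her look again.

**Theorem 2.** *Consider an $\varepsilon$-reference with $\varepsilon\le1/4$, and let $\Delta=\delta\varepsilon$ with $0<\delta\le1/4$. For every $k\ge0$,*
$$\mu_k(\Delta)\;\asymp\;\frac1\delta+\frac{2k+1}{\sqrt\delta}\left[\left(\frac1{\varepsilon\sqrt\delta}\right)^{\frac1{2k+1}}-1\right],$$
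*with constants independent of $\varepsilon$, $\delta$ and $k$. In particular,*
$$\mu_\infty(\Delta)\asymp\frac\varepsilon\Delta+\sqrt{\frac\varepsilon\Delta}\,\log\frac1\Delta .$$

Algorithm 1 attains the bound. In both of our algorithms, $\kappa$ is a sufficiently large constant depending only on $(\nu_A,\nu_B)$.

> **Algorithm 1: Repeated challenges**
>
> - Let $\Gamma=1/(\varepsilon\sqrt\delta)$. If $2k+1>\log_2\Gamma$, reduce $k$ to the largest integer with $2k+1\le\log_2\Gamma$. Set
> $$g=\Gamma^{1/(2k+1)},\qquad w_j=\max\{\varepsilon,g^{-2j}\},\qquad L=\kappa\Big(\frac1\delta+\frac{(2k+1)g}{\sqrt\delta}\Big).$$
> - The worker gives a first answer $z$. The platform privately draws $U$ uniformly from $[0,1]$.
> - In round $j=1,\dots,k$, challenge her if $z\ne R$ or $U\le w_j$, and otherwise end the task. When challenged, she retains $z$ or switches to the other option. A switch ends the task.
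> - The label is $z$ if she retained it through all $k$ rounds, and $R$ otherwise.
> - The first answer, a switch, and a retention in round $k$ each carry stake $L$. An earlier retention carries stake $L/k$. Pay $3L$ minus the stakes of all wrong answers.

Theorems 1 and 2 together show that, for $\Delta\le\varepsilon^2$, the original two-stage interface is optimal among all mechanisms up to a constant factor. For $\Delta=\varepsilon/4$, it is exponentially more expensive than the optimum.

### 4.3. Arbitrary references: the AUC sets the price

Now let $R$ be any reference. Let $R_A,R_B$ be independent, with the laws of $R$ given $Y=A$ and $Y=B$. Define
$$\omega=\min_\sigma\Big[\Pr\big(\sigma(R_B)>\sigma(R_A)\big)+\tfrac12\Pr\big(\sigma(R_B)=\sigma(R_A)\big)\Big],$$
where $\sigma$ ranges over numerical scores. Thus $\omega$ is one minus the AUC of the best ranking that the reference supports.

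**Theorem 3.** *Consider any finite-valued reference. Let $0<\Delta\le1/8$ be smaller than the error of the best label computed from the reference alone. Then*
$$c\Big(1+\frac\omega\Delta\Big)\le\mu_\infty(\Delta)\le C\Big(1+\frac\omega\Delta\Big)\log^4\frac1\Delta .$$
*Algorithm 2 attains the upper bound. It asks for at most $\log_2(1/\Delta)$ answers, and for fewer than three on average.*

> **Algorithm 2: A race with hidden finish lines**
>
> - Let $S$ be an optimal score of $R$, with ties broken by small independent continuous noise. Let $F_y$ be its distribution function given $Y=y$. Privately compute the p-values $t_A=F_A(S)$ and $t_B=1-F_B(S)$.
> - Set $\bar\omega=\max\{\omega,\Delta\}$, $\;n=\max\{1,\lfloor\log_2(1/\bar\omega)\rfloor-2\}$ and $\mu=\kappa(\bar\omega/\Delta)\log^4(1/\Delta)$.
> - Ask the question repeatedly. Let $N_y$ count the answers equal to $y$ so far. After an answer $z$, stop if $t_z>2^{-N_z}$ or $N_A+N_B=n$.
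> - The label is the last answer. Each answer carries stake $\mu/n$. Pay $\mu$ minus the stakes of all wrong answers.

Equally accurate references can therefore have very different values. An $\varepsilon$-reference has $\omega=\varepsilon$. A reference that abstains with probability $2\varepsilon$ and is otherwise right has the same error, but $\omega=2\varepsilon^2$. Error $\varepsilon^2$ needs a budget of order $1/\varepsilon$ with the first, and only $O(\log^4(1/\varepsilon))$ with the second.

### 4.4. No gold standard needed

**Theorem 4.** *Algorithm 1, and Algorithm 2 when $\omega\le1/8$, can be made gold-free without changing their best responses or labels. The budget grows by a factor of at most 24.*

Both algorithms keep the worker uncertain about the reference until the task ends. The reference can therefore stand in for the truth when she is scored.

## 5. Discussions

In this model a reference has two uses. It is evidence about the answer, and it is a limited supply of doubt with which the platform can motivate the worker. The number of rounds determines how finely that supply can be divided.

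We leave open the logarithmic factors in Theorem 3, the dependence on rounds for general references, and questions with more than two options. We have also not tested how human workers respond to repeated challenges.

## References

Bastani, H. and Cachon, G. The human-AI contracting paradox. Working paper, 2025.

Ely, J. and Szydlowski, M. Moving the goalposts. *Journal of Political Economy*, 2020.

Freund, Y. Boosting a weak learning algorithm by majority. *Information and Computation*, 1995.

Li, Y., Hartline, J., Shan, L., and Wu, Y. Optimization of scoring rules. In *EC*, 2022.

Li, Y. and Libgober, J. Incentivizing forecasters to learn: Summarized vs. unrestricted advice. arXiv:2310.19147, 2023.

Liu, Y., Wang, J., and Chen, Y. Surrogate scoring rules. In *EC*, 2020.

Natarajan, N., Dhillon, I., Ravikumar, P., and Tewari, A. Learning with noisy labels. In *NIPS*, 2013.

Neyman, E., Noarov, G., and Weinberg, S. M. Binary scoring rules that incentivize precision. In *EC*, 2021.

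Schapire, R. The strength of weak learnability. *Machine Learning*, 1990.

Shah, N. B. and Zhou, D. No oops, you won't do it again: Mechanisms for self-correction in crowdsourcing. In *ICML*, 2016.

Teutsch, J. and Reitwießner, C. A scalable verification solution for blockchains. arXiv:1908.04756, 2019.

Wald, A. *Sequential Analysis*. Wiley, 1947.

Yin, Q., Su, Z., and Li, S. Overcoming the incentive collapse paradox. arXiv:2603.27049, 2026.

## A. Discussion on modeling assumptions

- **Independent looks.** These model inadvertent errors. They do not model a misconception that survives every look or is shared with the reference.
- **One worker and one question.** The lower bounds do not cover a platform that hires fresh workers or couples many questions. The mechanisms can be run separately on independent questions.
- **A cap on the payment.** We minimize the largest payment. Minimizing the expected payment, with rare large bonuses allowed, is a different problem.
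- **Known distributions.** Shah and Zhou require truthful answers at every subjective belief. We require an accurate label under a common prior, so their impossibility theorem does not apply.

## B. Proofs

We use Wald's identity, optional stopping, and the maximal inequalities for nonnegative sub- and supermartingales. We first prove a lemma common to all the lower bounds, then Theorem 2, and then the remaining results.

### B.1. Notation, and what a fake look reveals

A mixed best response is a mixture of pure ones, so we fix a pure best response. It takes finitely many looks in expectation.

A *view* $h$ lists the looks, reports and messages so far. The best response is optimal from every view of positive probability. For a view consistent with it,
$$\Pr(h\mid Y=y,R=r)=\ell_y(h)\,u_r(h).$$
Here $\ell_y$ is the product of $\nu_y$ over the looks, and $u_r$ is the probability of the messages given $r$ and the reports. Given $Y$ and the reports and messages, the platform's private data are independent of the looks. Put
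$$m_y=\sum_r\Pr(R=r\mid Y=y)\,u_r,\qquad \Lambda=\frac{\ell_B}{\ell_A},\qquad o=\Lambda\,\frac{m_B}{m_A}.$$
Thus $\Lambda$ is the worker's own evidence for $B$, and $o$ is her posterior odds on $B$. Let $\theta>1$ be the largest factor by which one look can raise or lower $\Lambda$.

**Lemma 1.** *Let $\mathcal L$ be the set of views of positive probability at which the worker looks. Then:*

*(a) $1/\mu\le o(h)\le\mu$ for every $h\in\mathcal L$;*

*(b) $\sum_{h\in\mathcal L}m_B(h)\,\ell_B(h)\,\Lambda(h)\le\mu$.*

*Proof.* (a) At $h$, she could replace this look and all later ones by free simulated draws from $\nu_B$. (To ensure termination, cut the simulation off after a number of draws tending to infinity.) This saves at least one unit. It preserves her expected payment if $Y=B$, and it loses at most $\mu$ if $Y=A$. Hence $\mu\Pr(A\mid h)\ge1$. Symmetrically, $\mu\Pr(B\mid h)\ge1$.

(b) Let $v_y(h)$ be her expected payment minus future looks, given $h$ and $Y=y$. Suppose she replaces only the look at $h$ by a free draw $x\sim\nu_B$, and continues as if it were real. If $Y=B$, she gains exactly one unit. Optimality therefore gives
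$$v_A(h)-\sum_x\nu_B(x)\,v_A(hx)\ \ge\ o(h).\tag{1}$$

Consider the hybrid law in which $R$ is drawn given $Y=A$ but the looks are drawn from $\nu_B$. It gives $h$ probability $m_A\ell_B$. Under this law, reports and messages preserve $v_A$ in expectation. By (1), the sum of $v_A$ and the odds at all past looks is a supermartingale.

The function $v_A$ is bounded. Clearly $v_A\le\mu$. Her continuation payoff is nonnegative, so $v_A\ge-o\mu\ge-\mu^2$ on $\mathcal L$. Elsewhere, $v_A$ is an average of its values on $\mathcal L$ and at final views, where it is nonnegative.

It follows that $\sum_{\text{looks}}o$ has finite hybrid expectation. Each term is at least $1/\mu$, so the hybrid process ends almost surely. Bounded convergence now gives
$$\sum_{h\in\mathcal L} m_A\ell_B\,o\ \le\ v_A(\text{start})\ \le\ \mu,$$
which is (b). ∎

If the label beats the reference, then $\mathcal L$ is nonempty, and (a) gives $\mu\ge1$.

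### B.2. Proof of Theorem 2: No mechanism is cheaper

For one value of the reference, say $R=A$, the conditional error is at most $\Delta$. Let $P$ and $Q$ be the laws of the interaction given $(R,Y)=(A,A)$ and $(R,Y)=(A,B)$. Then $dQ/dP=\Lambda_{\rm end}$, the final value of $\Lambda$, and
$$Q(\hat Y=A)+\frac{1-\varepsilon}{\varepsilon}P(\hat Y=B)\le\delta.\tag{2}$$
All expectations in this subsection are under $Q$. Define
$$M=\frac{m_B}{u_A}=\varepsilon+(1-\varepsilon)\frac{u_B}{u_A},\qquad X=M\Lambda .$$
The process $M\ge\varepsilon$ is a supermartingale that changes only at messages. The process $1/\Lambda$ is a martingale that changes only at looks. Both start at 1. Since $m_A\ge u_A/2$, Lemma 1 gives
$$X\ge\frac1{2\mu}\ \text{ just before every look},\qquad \mathbb E\sum_{\text{looks}}X\le\mu.\tag{3}$$

**Step 1: a potential.** Let $x_*=1/(2\theta\mu)$. Define $\phi(x)=1/x$ for $x\ge x_*$, and extend it by its tangent $\phi(x)=2/x_*-x/x_*^2$ for $0\le x<x_*$. The function $\phi$ is convex, decreasing and positive, and $\phi(x)\le\min\{2/x_*,1/x\}$.

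By (3), $X\ge x_*$ both before and after a look, so looks preserve $\phi(X)$ in expectation. By Jensen's inequality, messages do not decrease it in expectation. Thus $\phi(X)$ is a bounded submartingale. Splitting on the label and using $X\ge\varepsilon\Lambda$ and (2),
$$\mathbb E\,\phi(X_{\rm end})\le\frac2{x_*}Q(\hat Y=A)+\frac1\varepsilon P(\hat Y=B)\le\frac{2\delta}{x_*}=4\theta\delta\mu.\tag{4}$$
Since $\phi(X)$ starts at 1, this proves
$$\mu\ge\frac1{4\theta\delta}.\tag{5}$$
The maximal inequality also gives $Q(X\text{ ever falls below }x_*)\le2\delta$.

**Step 2: the effect of messages.** Group the messages into *blocks*, which are maximal runs of messages with no look in between. There are at most $k$ blocks. Let $X_i^-$ and $X_i^+$ be the values of $X$ just before and after block $i$. We have $X_i^-\ge x_*$, since this is either the initial value or the value after a look. Put
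$$d_i=\mathbb E\big[\phi(X_i^+)\mid\text{view before block }i\big]-\phi(X_i^-)\ \ge0,$$
with $d_i=0$ if block $i$ does not occur. Optional stopping and (4) give $\mathbb E\sum_id_i\le4\theta\delta\mu$.

The conditional mean of $\mathbf 1\{X_i^+\ge x_*\}/X_i^+$ is at most $1/X_i^-+d_i$. Hence
$$Z_j=\prod_{i\le j}\frac{X_i^-}{X_i^+}\cdot\frac{\mathbf 1\{X_i^+\ge x_*\}}{1+X_i^-d_i}$$
is a nonnegative supermartingale with $Z_0=1$, where absent blocks contribute the factor 1.

**Step 3: one good path.** The following bounds come from (2), (3), the preceding steps, and Markov's inequality.

| Event | $Q$-probability at most |
|---|---|
| $X$ ever falls below $x_*$ | $1/2$ |
| $\hat Y=A$ | $1/4$ |
| $\hat Y=B$ and $\Lambda_{\rm end}<1/(40\Delta)$ | $1/20$ |
| $\sum_{\text{looks}}X>20\mu$ | $1/20$ |
| $\sum_id_i>80\theta\delta\mu$ | $1/20$ |
| $\max_jZ_j>20$ | $1/20$ |

The third line uses $P(\hat Y=B)\le2\Delta$. The bounds sum to less than 1, so some path avoids all six events.

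On this path, let $J\le k$ be the number of blocks before the last look, and let $X^*$ be the value of $X$ after that look. If there is no look, take $J=0$ and $X^*=1$. Then
$$\frac1{40\Delta}\le\Lambda_{\rm end}=X^*\prod_{i\le J}\frac{X_i^-}{X_i^+}\le20X^*\prod_{i\le J}(1+X_i^-d_i).$$
We have $X^*\le20\theta\mu$. Every block except possibly the first follows a different look, so $\sum_iX_i^-\le1+20\theta\mu$. Put $y_i=\sqrt{X_i^-d_i}$. The Cauchy–Schwarz inequality gives $\sum_iy_i\le C\mu\sqrt\delta$.

Multiply the last display by $40\sqrt\delta$, and apply the AM–GM inequality to $2k+1$ factors, padding with ones:
$$\frac1{\varepsilon\sqrt\delta}\le\big(1+800\sqrt\delta X^*\big)\prod_{i\le J}(1+y_i)^2\le\Big(1+\frac{C\mu\sqrt\delta}{2k+1}\Big)^{2k+1}.$$
Solving for $\mu$ and combining with (5) proves the lower bound. ∎

### B.3. Proof of Theorem 2: The algorithm works

**The budget.** The stakes on any play sum to at most $3L$, so the payment lies in $[0,3L]$. Note that $\Gamma\ge8$.

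If $k$ is not reduced, then $g\ge2$. Hence $g\le2(g-1)$, and $3L$ has the claimed order. If $k$ is reduced, the new values satisfy $2\le g\le8$ and $(2k+1)g\le8\log_2\Gamma$. This again has the claimed order, because $K(\Gamma^{1/K}-1)\ge\log\Gamma$ for every $K>0$. The last expression decreases to $\log\Gamma\asymp\log(1/\Delta)$ as $K\to\infty$, which also yields the formula for $\mu_\infty$.

From now on, $k$ is the value that the algorithm uses.

**Setup.** We analyze plays whose first answer is $B$. The other case follows by exchanging $A$ and $B$. In stage $j$, with $w_0=1$,
$$m_A=a_j:=1-\varepsilon+\varepsilon w_j,\qquad m_B=b_j:=\varepsilon+(1-\varepsilon)w_j .$$
Each challenge multiplies her odds by a factor in $[g^{-2},1]$. Let $s_j$ be the stake on answering $B$ in stage $j$. Thus $s_0=s_k=L$, and $s_j=s:=L/k$ for $0<j<k$.

Call the number of future looks plus forfeited stakes her *loss*. At odds $o$, she minimizes $\lambda_A+o\lambda_B$, where $\lambda_y$ is the expected loss given $Y=y$. Let $D=\mathrm{KL}(\nu_A\|\nu_B)$.

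Suppose she looks until her odds leave an interval $(\alpha,\beta)$ containing $o$. Under $A$, she exits at the top with probability at most $o/\beta$, and she takes at most $C(1+\log(o/\alpha))$ looks on average. Under $B$, she exits at the bottom with probability at most $\alpha/o$, and she takes at most $C(1+\log(\beta/o))$ looks on average. These facts follow from the maximal inequality and Wald's identity.

**Lemma 2.** *If $\kappa$ is large enough, the following hold with $C$ independent of $\kappa$.*

*(a) She switches from $B$ only at odds $o\le C/L$.*

*(b) She answers $B$ in stage $j$ only at odds $o\ge s_j/C$.*

*Proof.* (a) Switching has weighted loss $oL$. Retaining to the end without looking has weighted loss at most $2L$, so $o\le2$.

She could instead look until the odds leave $(o/2,16)$, switch at the bottom, and retain to the end at the top. Optimality gives
$$oL\le C+\frac{o}{16}\,2L+o\Big(C\big(1+\log\tfrac{16}o\big)+\frac L2\Big).$$
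The function $o(1+\log(16/o))$ is bounded on $(0,2]$, so $oL\le C$.

(b) Let $\lambda_A,\lambda_B$ be the losses of her actual continuation, starting with this answer $B$. Put $\psi=D^{-1}\max\{0,\log(oL)\}$, and note that $\psi\le(\log L+o)/D$. We first show
$$\lambda_A\le\psi+C(1+o).\tag{6}$$

She can *settle on $A$* by switching or, in stage 0, by answering $A$ and always retaining it. This loses nothing under $A$ and at most $3L$ under $B$. If $o\le1/L$, it follows that $\lambda_A\le3$.

If $o>1/L$, let her look until the odds leave $(1/L,2o)$, taking $T$ looks. At the bottom she settles on $A$. At the top she ignores the new looks and follows her actual continuation. Let $\pi_y$ be the probability of the bottom exit under $y$. Optimality gives
$$\pi_A\lambda_A\le\mathbb E_AT+o\,\mathbb E_BT+3L\,o\,\pi_B .$$
Here $\pi_A\ge1/2$ and $\mathbb E_BT\le C$. A change of measure gives $o\pi_B\le\pi_A/L$. Wald's identity gives $D\,\mathbb E_AT\le\pi_A\log(\theta oL)$, since the top exit contributes a negative term. Dividing by $\pi_A$ proves (6).

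If $j\in\{0,k\}$, then $\lambda_A\ge L$. So (6) gives $L\le D^{-1}\log L+C(1+o)$, and hence $o\ge L/C$ for large $\kappa$.

Now let $0<j<k$. We have $s\ge\kappa g/\sqrt\delta$ and $\varepsilon k\le\varepsilon\Gamma=1/\sqrt\delta$. Hence $\varepsilon\log L\le s/\kappa+\log s$. For large $\kappa$ it follows that
$$\frac{2\log g}D\le\frac s2,\qquad\frac{\log L}D\le L,\qquad\frac{\varepsilon\log L}D\le\frac s8.\tag{7}$$

Follow her actual continuation given $Y=R=A$, so that every challenge is delivered. Let $T'$ be the number of further looks. Let $I\ge1$ count her retentions from now until round $k-1$, including the present one. Let $q$ be the probability that she retains in round $k$, and let $o'$ be her odds at her last answer. Wald's identity and the bound on the effect of a challenge give
$$D\,\mathbb ET'+2\log g\cdot\mathbb EI\ \ge\ \log(oL)-\mathbb E\log(o'L).$$
If she ends by switching, then $o'L\le C$ by (a). Otherwise $\log(o'L)\le\log L+o'$. Her odds are a supermartingale here, so $\mathbb Eo'\le o$. Using (7), her expected loss satisfies
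$$\mathbb ET'+s\,\mathbb EI+Lq\ \ge\ \psi+\frac s2-C(1+o).$$
When $oL<1$, this holds simply because $I\ge1$.

Given $Y=A$ and her view, $R=A$ has probability at least $1-\varepsilon$. Therefore $\lambda_A\ge(1-\varepsilon)(\psi+s/2)-C(1+o)$. Comparing with (6) and using (7),
$$\frac{3s}8\le\varepsilon\psi+C(1+o)\le\frac s8+C(1+o).$$
Since $s\ge\kappa$, this gives $o\ge s/C$. ∎

**The error.** Run her strategy as if every challenge were delivered, and let $\mathbb P_y$ be the law of this run when the looks follow $\nu_y$. Let $H_j$ be the event that she answers $B$ in stages $0,\dots,j$. Let $W_j\subseteq H_{j-1}$ be the event that she switches from $B$ in round $j$. Summing Lemma 2 over views, with $o=b_j\ell_B/(a_j\ell_A)$ and $3/4\le a_j\le1$, gives
$$\mathbb P_A(H_j)\le\frac{Cb_j}{s_j},\qquad \mathbb P_B(W_j)\le\frac{C\,\mathbb P_A(H_{j-1})}{Lb_j}\le\frac{Cb_{j-1}}{Ls_{j-1}b_j}.$$

After a first answer $B$, the label can be wrong in three ways. She overturns a correct reference, she matches a wrong one, or she gives way to a wrong one. Their total probability is at most
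$$\mathbb P_A(H_k)+\varepsilon\,\mathbb P_A(H_0)+\varepsilon\sum_{j=1}^k\mathbb P_B(W_j)\le C\Big(\frac{b_k+\varepsilon}L+\frac\varepsilon L\sum_{j=1}^k\frac{b_{j-1}}{s_{j-1}b_j}\Big).\tag{8}$$
We have $b_k\le2\varepsilon+g^{-2k}$, $\;b_{j-1}/b_j\le g^2$ and $s_{j-1}\ge L/k$. So (8) is at most
$$C\Big(\frac\varepsilon L+\frac{g^{-2k}}L+\frac{\varepsilon k^2g^2}{L^2}\Big).$$
Each term in parentheses is at most $\Delta/\kappa$, by the choice of $L$ and the identity $g^{2k+1}=\Gamma$. A large $\kappa$ completes the proof. ∎

### B.4. Proofs of Proposition 1 and Theorem 1: The simple interfaces

**Proposition 1.** The case without feedback is Theorem 2 with $k=0$. In that case Algorithm 1 does not use the reference, which gives the upper bound.

Suppose instead that $R$ is shown at the start. Given the worker's view, the label is then independent of $Y$. Her final odds either equal her initial odds or result from a look. In the second case they lie in $[1/(\theta\mu),\theta\mu]$, by the argument of Lemma 1(a). So the error is at least $\min\{\varepsilon,1/(1+\theta\mu)\}$, which gives $\mu\ge c/\Delta$. ∎

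**Theorem 1.** For the upper bound, use Algorithm 1 with $k=1$, $w_1=0$ and $L=\kappa(\varepsilon/\Delta+\Delta^{-1/2})$. There are no intermediate rounds, so Lemma 2 needs only that $L$ be large. Since $b_1=\varepsilon$, the bound (8) becomes $C(\varepsilon/L+1/L^2)\le C\Delta/\kappa$.

For the lower bound, (5) gives $\mu\ge c\varepsilon/\Delta$. In the notation of Section B.2, Lemma 1(a) gives $X\le\theta\mu$ before the alert. The alert reveals $R$, so just after it $M=\varepsilon$ and $X\le\varepsilon\theta\mu$. By (4),
$$\phi(\varepsilon\theta\mu)\le 2\delta/x_*<\phi(x_*).$$
Hence $\varepsilon\theta\mu>x_*$ and $1/(\varepsilon\theta\mu)\le4\theta\delta\mu$. Thus $\mu\ge1/(2\theta\sqrt\Delta)$. ∎

### B.5. Proof of Theorem 3: The AUC cannot be beaten

We turn a cheap and accurate mechanism into a good ranking of the values of $R$. The final evidence $\Lambda_{\rm end}$ is either 1 or at most $\theta$ times its value before the last look. So Lemma 1(b) gives
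$$\mathbb E[\Lambda_{\rm end}\mid Y=B]\le1+\theta\mu.\tag{9}$$

For $r$ in the support of $R_B$, let $Q_r$ be the law given $(R,Y)=(r,B)$, and put
$$\alpha(r)=\mathbb E_{Q_r}\big[\mathbf 1\{\hat Y=B\}/\Lambda_{\rm end}\big].$$
This equals $\Pr(\hat Y=B\mid R=r,Y=A)$ whenever the latter is defined. Set $\sigma(r)=1/\alpha(r)$ if $Q_r(\hat Y=B)\ge1/2$. For every other value $r$, set $\sigma(r)=\infty$, the top rank. The error given either value of $Y$ is at most $2\Delta$, so
$$\Pr(\sigma(R_B)=\infty)\le4\Delta,\qquad\mathbb E[1/\sigma(R_A)]\le2\Delta .$$

If $\sigma(r)<\infty$, Markov's inequality gives $Q_r(\hat Y=B,\ \Lambda_{\rm end}<\sigma(r)/4)\le1/4$. Hence $Q_r(\Lambda_{\rm end}\ge\sigma(r)/4)\ge1/4$. With (9), this yields
$$\mathbb E\big[\sigma(R_B)\mathbf 1\{\sigma(R_B)<\infty\}\big]\le16(1+\theta\mu).$$
Markov's inequality for the ratio $\sigma(R_B)/\sigma(R_A)$ and independence now give
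$$\omega\le\Pr\big(\sigma(R_B)\ge\sigma(R_A)\big)\le4\Delta+32(1+\theta\mu)\Delta .$$
Since $\mu\ge1$, the lower bound follows. ∎

### B.6. Proof of Theorem 3: The race works

**Step 1: every answer is reliable.** At any time, the worker can take $C\log\mu$ looks and run a test that errs with probability at most $1/\mu$ under either value of $Y$. She can then repeat its answer to the end. Her expected future loss is therefore at most $C\log\mu$.

Each answer has stake $\mu/n$. So its posterior probability of being wrong is at most $\eta/3$, where $\eta=Cn\log\mu/\mu$. Since $n\le\log_2(1/\Delta)$, a large $\kappa$ ensures
$$\eta n^2\le\frac{\Delta}{32\bar\omega}\le\frac1{32}.\tag{10}$$
If $\omega>1/8$, then $n=1$ and the error is at most $\eta\le\Delta$. Assume from now on that $\omega\le1/8$. Then $8\bar\omega\le2^{-(n-1)}<16\bar\omega$.

**Step 2: what she learns from being asked again.** Given $Y=y$, the p-value $t_y$ is uniform on $[0,1]$ and the other p-value has mean $\omega$. Before an answer, write $x_y=2^{-N_y}$, so that $x_Ax_B\ge8\omega$. The task is still open exactly when $t_A\le x_A$ and $t_B\le x_B$. By Markov's inequality,
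$$\tfrac78x_A\le x_A-\omega/x_B\le m_A\le x_A,\tag{11}$$
and likewise for $B$. Hence $\Phi=\Lambda x_B/x_A$ is within a factor $8/7$ of her odds. By Step 1, she answers $A$ only when $\Phi\le\eta$, and $B$ only when $\Phi\ge1/\eta$. An answer $A$ doubles $\Phi$, and an answer $B$ halves it.

**Step 3: wrong answers are rare.** Let $Y=A$; the other case is symmetric. Run her strategy for all $n$ answers, as if the platform never stopped early. Given $Y$, this run is independent of $(t_A,t_B)$.

Divide her answers $B$ into $n$ possibly empty streaks, where streak $i$ follows the $(i-1)$st answer $A$. A streak starts with $\Phi\le1$. To reach length $j$, the martingale $\Lambda$ must grow during the streak by a factor of at least $2^{j-1}/\eta$. This has conditional probability at most $\eta2^{1-j}$. Therefore
$$\mathbb E\big[2^{\text{length}}\mid\text{past}\big]\le1+\sum_{j=1}^n2^{j-1}\eta2^{1-j}=1+\eta n .$$
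Let $V$ be the total number of answers $B$. Multiplying over the streaks and using (10),
$$\mathbb E\,2^V\le(1+\eta n)^n\le1+2\eta n^2 .$$

**Step 4: the error.** Condition on the run, and consider its $i$th answer $B$, before which $x_B=2^{1-i}$. If this is not the $n$th answer overall, stopping there requires $t_B>x_B/2$, which has probability at most $2\omega/x_B$. If it is the $n$th answer, reaching it has probability at most $x_A\le16\bar\omega/x_B$. By (10),
$$\Pr(\hat Y=B\mid Y=A)\le16\bar\omega\,\mathbb E\sum_{i=1}^V2^{i-1}=16\bar\omega\,(\mathbb E\,2^V-1)\le32\bar\omega\eta n^2\le\Delta .$$

Finally, the task is open after $i$ answers with probability at most $\mathbb E\,2^{-N_A}\le2^{-i}\,\mathbb E\,2^V\le\frac{17}{16}2^{-i}$. Summing over $i\ge0$ shows that the expected number of answers is below three. ∎

### B.7. Proof of Theorem 4: Scoring against the reference

Fix the reports and messages preceding an answer. We exhibit an event $E$, determined by the platform's private data, whose conditional probabilities $q_y$ given $Y=y$ satisfy $q_A-q_B\ge1/12$.

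- **Algorithm 1.** Take $E=\{R=A\}$. In stage 0, the gap is $1-2\varepsilon\ge1/2$. After a first answer $B$, we have $q_A=(1-\varepsilon)/a_j\ge3/4$. Since $w_j\ge\varepsilon$, we also have $q_B=\varepsilon/b_j\le1/(2-\varepsilon)\le4/7$. A first answer $A$ is symmetric.
- **Algorithm 2.** Take $E=\{t_A>x_A/2\}$. Markov's inequality and (11) give
$$q_A\ge\frac{x_A/2-\omega/x_B}{x_A}\ge\frac38,\qquad q_B\le\frac{2\omega/x_A}{7x_B/8}\le\frac27 .$$

In the forfeit for this answer, replace $\mathbf 1\{Y=A\}$ and $\mathbf 1\{Y=B\}$ respectively by
$$\frac{\mathbf 1_E-q_B}{q_A-q_B}\qquad\text{and}\qquad\frac{q_A-\mathbf 1_E}{q_A-q_B}.$$
Given $Y$ and the worker's view, each replacement has the same mean as the indicator that it replaces. Each has absolute value at most 12.

Let $\mu$ be the original budget. The stakes sum to at most $\mu$, so paying $12\mu$ minus the new forfeits gives an amount in $[0,24\mu]$ that does not use $Y$. The payment is disclosed only at the end, so the worker's information is unchanged. The expected payoff of every strategy shifts by the same constant. Hence the best responses and the labels are unchanged. ∎
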